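# Second-Order Cone Relaxations for Power System State Estimation without Line Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—The second-order cone programming (SOCP) relaxation is known to recover the state of a power network from the voltage magnitudes and the active flows on a spanning tree, under a line angle condition. This paper asks whether the line measurements are needed. We consider networks without phase shifters, and show that the voltage magnitudes and complex injections suffice on every topology, provided that the numbers $y_{st}v_sv_t$ lie in an open half-plane. Here $y_{st}$ is a line admittance and $v_s,v_t$ are the terminal voltages. No objective function and no cycle constraints are used. For generic states and admittances, with all magnitudes measured, we then characterize the placements of flow and injection meters for which one objective, with fixed coefficients, remains exact under small changes of the state and admittances. The criterion can be tested in polynomial time. Finally, under the half-plane condition and with all nodal measurements, the worst-case error of the least absolute value SOCP is either linear in the noise level or of the order of its square root. Generically, it is linear exactly when the network is a union of two forests.

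**Index Terms**—State estimation, convex relaxations, second-order cone programming, observability, meshed networks.

## I. INTRODUCTION

Operators infer the complex voltages of a grid from meters whose readings are quadratic in those voltages. Convex relaxations allow this to be done without an initial guess. The SOCP relaxation is attractive for large systems because it uses only one small cone per line.

### A. Conic Relaxations

The SOCP relaxation was introduced for radial networks in [2]. On a meshed network it discards the requirement that the angle differences sum to zero around each cycle. Exactness results for meshed alternating-current networks therefore typically rely on extra structure, such as tunable phase shifters [3]. Other works strengthen the relaxation with cycle constraints [4], [5]. The difficulty of recovering angles from the plain SOCP is revisited in [6].

Zhang, Madani and Lavaei [1] avoid this difficulty by means of line meters. With all voltage magnitudes, active flows on a spanning tree, and a designed linear objective, their semidefinite programming (SDP) and SOCP relaxations are exact under an angle condition on each metered line. Injections are treated there as optional additional data. The SOCP estimator of [8] starts from measurements that determine the lifted line variables linearly. For nodal data, [7] proves exactness of the more expensive SDP near the flat voltage profile.

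### B. Observability

Classical observability theory decides, by a spanning tree test, whether a meter placement determines the linearized state [10]. When magnitudes and complex powers are available, the state is a null vector of a known matrix, and spectral methods find it in the observable case [9]. These results use the fact that angles are attached to buses.

The SOCP does not use this fact. It has $2L$ real line variables, while the injections supply only $2N$ equations. A dimension count thus suggests that line meters are indispensable once $L>N$. We show that they are not, and we determine which meters the SOCP needs.

### C. Contributions

1. Under a half-plane condition, nodal measurements alone fix every variable of the SOCP on an arbitrary connected network (Theorem 1). The result is global and allows arbitrary R/X ratios and shunts.
2. With all magnitudes measured, we give a necessary and sufficient condition on the meter placement for locally robust SOCP recovery at a generic state and admittance vector (Theorem 2). Robust means that the coefficients of the objective stay fixed while both vary. In this sense, the spanning tree of [1] is necessary when no injection is measured, and the half-plane condition is necessary on dense networks without flow meters.
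3. In the setting of item 1, with all nodal quantities measured, we bound the error under arbitrary noise and find its exact order for small noise (Theorems 3 and 4).

The main identity is a lifted form of circuit reciprocity, and its derivation resembles the ground-state transform of a Laplacian. The linear algebra of pairs of forests is borrowed from rigidity theory [11]. To our knowledge, its connection with SOCP exactness is new.

### D. Notations

The imaginary unit is $\mathrm j$. A bar denotes conjugation and $(\cdot)^*$ the conjugate transpose. The set of $N\times N$ Hermitian matrices is $\mathbb H^N$. The indicator vector of vertex $k$ is $\mathbf 1_k$, and $V(C)$ is the set of vertices met by an edge set $C$.

## II. PRELIMINARIES

### A. System Modeling

Let $\mathcal G=(\mathcal N,\mathcal L)$ be a connected simple graph with $N\ge2$ buses and $L$ lines. Each line $l=(s,t)$ has a reference orientation. The admittance matrix $\mathbf Y$ is complex symmetric. Its entry $Y_{st}$ equals $-y_l\neq0$ on a line, and is zero for distinct nonadjacent buses. The diagonal is arbitrary. This model covers shunts and real tap ratios, but not phase shifters.

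The state $\mathbf v\in\mathbb C^N$ has nonzero entries. The complex injection at bus $k$ and the complex power entering line $l$ at bus $s$ are the values at $\mathbf X=\mathbf v\mathbf v^*$ of

$$
S_k(\mathbf X)=p_k(\mathbf X)+\mathrm jq_k(\mathbf X)=\sum_t\bar Y_{kt}X_{kt},\qquad
S_{st}(\mathbf X)=\bar y'_{st}X_{ss}-\bar y_lX_{st},
$$

where $y'_{st}$ is a constant of the line. A power meter reports the real or the imaginary part of one of these quantities. A voltage meter reports $|v_k|^2$.

### B. SOCP Relaxation

Let $\mathcal U$ be the set of scalar injections $p_k,q_k$ that are not measured. Consider the problem

$$
\begin{aligned}
\underset{\mathbf X\in\mathbb H^N}{\text{minimize}}\quad& f(\mathbf X):=\mathrm{Tr}(\mathbf M_0\mathbf X)+\sum_{u\in\mathcal U}\alpha_u\,u(\mathbf X)\\
\text{subject to}\quad&\text{every meter reads the same at }\mathbf X\text{ as at }\mathbf v\mathbf v^*,\\
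&\begin{bmatrix}X_{ss}&X_{st}\\X_{ts}&X_{tt}\end{bmatrix}\succeq\mathbf 0,\qquad(s,t)\in\mathcal L.
\end{aligned}\tag{1}
$$

The Hermitian matrix $\mathbf M_0$ is supported on the diagonal and the lines, and the $\alpha_u$ are real. Up to a constant, this class contains the objectives of [1], the total active or reactive loss, and the output of a slack bus.

**Definition 1.** Problem (1) *recovers* $\mathbf v$ if $\mathbf v\mathbf v^*$ is optimal, and there is a connected spanning subgraph on whose lines every optimal solution agrees with $\mathbf v\mathbf v^*$, as it does on the diagonal.

In that case $\mathbf v$ can be read off along a spanning tree, up to a common phase.

## III. EXACT RECOVERY FROM NODAL MEASUREMENTS

### A. A Reciprocity Identity

For $\mathbf X\in\mathbb H^N$ and a line $l=(s,t)$, define

$$
W_{st}:=\frac{X_{st}}{v_s\bar v_t},\qquad a_l=a_{st}=a_{ts}:=\overline{y_lv_sv_t},\qquad D_l:=W_{ss}+W_{tt}-2\,\mathrm{Re}\,W_{st},
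$$

with $W_{kk}:=X_{kk}/|v_k|^2$. Note that $a_l$ involves the sum of the terminal angles rather than their difference.

**Lemma 1.** *Let*
$$\Delta_k:=\frac{\bar v_k}{v_k}\big(S_k(\mathbf X)-W_{kk}S_k(\mathbf v\mathbf v^*)\big).$$
*Then*

$$
\Delta_k=\sum_{t\sim k}a_{kt}(W_{kk}-W_{kt}),\qquad\sum_{k\in\mathcal N}\Delta_k=\sum_{l\in\mathcal L}a_lD_l.\tag{2}
$$

*If the cone constraint of line $l$ holds, then $D_l\ge0$ and $|W_{st}-W_{ss}|^2\le W_{ss}D_l$. The same inequality holds with $s$ and $t$ exchanged.*

*Proof.* The proof is provided in Appendix A. ∎

**Definition 2.** A set of lines is *aligned* if some $\beta\in\mathbb C$ with $|\beta|=1$ satisfies $\mathrm{Re}(\beta a_l)>0$ for all lines in the set.

Equivalently, the angles $\angle y_l+\angle v_s+\angle v_t$ lie in an open arc of length $180^\circ$. It suffices that twice the spread of the bus angles, plus the spread of the admittance angles, be less than $180^\circ$. For example, a bus angle spread of $60^\circ$ is allowed when all admittance angles lie between $-90^\circ$ and $-35^\circ$.

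**Theorem 1.** *Suppose that $\mathcal L$ is aligned and that $p_k,q_k$ are measured at every bus. Suppose also that $|v_k|^2$ is measured at one or more buses, including every bus with nonzero injection. Then every feasible point of (1) agrees with $\mathbf v\mathbf v^*$ on the diagonal and on every line. In particular, (1) recovers $\mathbf v$ with $f\equiv0$.*

*Proof.* The proof is provided in Appendix A. ∎

Thus zero-injection buses need no voltage meters. The number $\beta$ appears only in the proof and need not be known.

### B. Lossless Example

Let $y_l=-\mathrm jb_l$ with $b_l>0$, let $v_k=e^{\mathrm j\theta_k}$, and let $X_{kk}=1$. Write $\delta p_k,\delta q_k$ for the injection mismatches of $\mathbf X$. Multiplying (2) by $-\mathrm j$ and taking real parts gives

$$
\sum_k(\cos2\theta_k\,\delta q_k-\sin2\theta_k\,\delta p_k)
=2\sum_{l=(s,t)}b_l\cos(\theta_s+\theta_t)\big[1-\mathrm{Re}\big(X_{st}e^{-\mathrm j(\theta_s-\theta_t)}\big)\big].
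$$

The left side vanishes for a feasible $\mathbf X$. If all $|\theta_k|<45^\circ$, the cosines on the right are positive. The brackets are nonnegative because $|X_{st}|\le1$, so they all vanish. On a complete graph, this one equation fixes all $N(N-1)$ real line variables.

### C. Missing Injections and Metered Tie Lines

In the next two results, all voltage magnitudes are measured. Both are proved in Appendix B.

**Corollary 1.** *Suppose that the complex injection is measured at every bus except a bus $k_0$, and take $\angle v_{k_0}=0$. If $\mathrm{Re}(\beta a_l)>0$ on all lines, then (1) with $f=\mathrm{Re}(\beta S_{k_0})$ recovers $\mathbf v$.*

A network with a large angle spread can be divided into areas by flow meters. Let $\mathcal L'$ be a set of lines $(s,t)$ whose active flow is measured at $s$. Call a component of $(\mathcal N,\mathcal L\setminus\mathcal L')$ *certified* if its lines are aligned and all its complex injections are measured. Different components may use different values of $\beta$.

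**Corollary 2.** *Let $f=\mathrm{Tr}(\mathbf M_0\mathbf X)$, where the off-diagonal part of $\mathbf M_0$ is supported on $\mathcal L'$ and*

$$
\mathrm{Im}(\bar y_lM_{0;st})<0<\mathrm{Im}(\bar y_lv_s\bar v_t),\qquad l=(s,t)\in\mathcal L'.
$$

*If $\mathcal L'$ and the lines of the certified components form a connected spanning subgraph, then (1) recovers $\mathbf v$.*

The displayed inequalities are the line angle conditions of [1]. With no certified component, Corollary 2 reduces to the SOCP statement of [1, Thm. 1].

## IV. CHARACTERIZATION OF METER PLACEMENTS

Throughout this section, all magnitudes are measured and the remaining meters are arbitrary. Let $\mathcal L'$ now denote the lines with at least one flow meter, active or reactive, at either end. Write $\mathbf y=(y_l)_{l\in\mathcal L}$.

**Definition 3.** A placement is *SOCP-observable* at $(\mathbf v^0,\mathbf y^0)$ if there are fixed coefficients $\mathbf M_0,(\alpha_u)$ for which (1) recovers $\mathbf v$ for all $(\mathbf v,\mathbf y)$ in a neighborhood of $(\mathbf v^0,\mathbf y^0)$.

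The constraints of (1) and the functions $u(\mathbf X)$ always use the actual admittances. The guarantee of [1] has this robustness, since its hypotheses are strict inequalities.

### A. Clusters and Lost Lines

Consider a multigraph in which loops are allowed. A *circuit* is a minimal nonempty edge set $C$ with $|C|\ge2|V(C)|-1$. For example, a loop is a circuit, and so is $K_5$ minus an edge. By the theorem of Nash-Williams [12], an edge set contains no circuit if and only if it is a union of two forests. A *cluster* is a connected component of the subgraph formed by all circuits.

Construct a multigraph $\mathcal G^\circ$ as follows.

- **S1)** Delete the lines of $\mathcal L'$. Call a cluster of the remaining graph *misaligned* if its lines are not aligned.
- **S2)** Add a ground vertex $0$, and identify all buses of all misaligned clusters with it.
- **S3)** For each $u\in\mathcal U$, add a *virtual edge* from the bus of $u$ to the ground.

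A line is *lost* if it belongs to a cluster of $\mathcal G^\circ$ that contains the ground.

The word *generic* refers to an open set of pairs $(\mathbf v,\mathbf y)$ whose complement has measure zero. This set is specified in Appendix C.

**Theorem 2.** *At a generic pair $(\mathbf v^0,\mathbf y^0)$, a placement is SOCP-observable if and only if $\mathcal G$ remains connected after the lost lines are removed.*

*Proof.* The proof is provided in Appendix D. ∎

The proof constructs an objective that recovers every line that is not lost. The test takes polynomial time. Indeed, an edge lies in a circuit exactly when its removal preserves the largest size of a union of two forests, and this size is computed by matroid partition [13]. Alignment is tested by sorting angles.

### B. Special Placements

**Corollary 3.** *The following statements hold at a generic pair.*

1. *If no injection is measured, the placement is SOCP-observable if and only if $\mathcal L'$ contains a spanning tree.*
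2. *If no flow is measured and $\mathcal G$ is a single cluster, the placement is SOCP-observable if and only if $\mathcal L$ is aligned and at most two scalar injections are unmeasured.*
3. *If the only power meters are the active injections at all buses, the placement is SOCP-observable if and only if $\mathcal G$ has at most one cycle.*

*Proof.* The proof is provided in Appendix E. ∎

Part 1 is a converse to [1]. Part 3 shows that the reactive injections in Theorem 1 are essential.

**Remark 1.** Alignment cannot be replaced by a bound on the angle across each line. Take $N\ge5$ buses and join $s$ to $t$ whenever $1\le|s-t|\le3$. Any five consecutive buses form a circuit, so the graph is a single cluster. Let the lines be lossless and inductive, and set $\angle v_k=k\delta$ with $\delta$ small and $(2N-4)\delta>180^\circ$. Every line angle is at most $3\delta$, but the lines are not aligned. By part 2, no generic pair nearby is SOCP-observable without flow meters.

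## V. STATE ESTIMATION WITH NOISY NODAL MEASUREMENTS

Let $\mathcal A(\mathbf X)\in\mathbb R^{3N}$ collect $X_{kk}$, $p_k(\mathbf X)$ and $q_k(\mathbf X)$ for all buses. Suppose that $\mathbf z=\mathcal A(\mathbf v\mathbf v^*)+\boldsymbol\eta$ is observed. Given positive weights, let $f_{\rm WLAV}(\boldsymbol\nu)=\sum_m|\nu_m|/\sigma_m$, and consider

$$
\underset{\mathbf X\in\mathbb H^N}{\text{minimize}}\ \ f_{\rm WLAV}\big(\mathbf z-\mathcal A(\mathbf X)\big)\quad\text{subject to the cone constraints of (1).}\tag{3}
$$

Unlike the penalized problem of [1], this problem has no regularizer and no penalty parameter. Denote the three weights at bus $k$ by $\sigma_{v,k},\sigma_{p,k},\sigma_{q,k}$, and set

$$
\Gamma:=\max_k\max\big\{\sigma_{p,k},\ \sigma_{q,k},\ \sigma_{v,k}|S_k(\mathbf v\mathbf v^*)|/|v_k|^2\big\}.
$$

**Theorem 3.** *Suppose that $|\beta|=1$ and $w_l:=\mathrm{Re}(\beta a_l)>0$ on all lines. For every $\boldsymbol\eta$, every solution of (3) satisfies*

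$$
\sum_lw_lD_l\le2\Gamma f_{\rm WLAV}(\boldsymbol\eta),\qquad
\sum_{l=(s,t)}w_l|W_{st}-W_{ss}|^2\le2\Gamma\,\big(\max_kW_{kk}\big)f_{\rm WLAV}(\boldsymbol\eta).
$$

This is a square-root error bound, as is the bound of [1] for line measurements. The next result determines when that order is attained. Let $E(\varepsilon)$ be the supremum of $\max_{(s,t)\in\mathcal L}|X_{st}-v_s\bar v_t|$ over all noise vectors with $f_{\rm WLAV}(\boldsymbol\eta)\le\varepsilon$ and all solutions of (3). For $l=(s,t)$, let $\mathbf c_l:=a_l(\mathbf 1_s-\mathbf 1_t)$.

**Theorem 4.** *Fix a network and a state for which $\mathcal L$ is aligned. As $\varepsilon\to0$,*

$$
E(\varepsilon)=\begin{cases}\Theta(\varepsilon),&\text{if the vectors }\mathbf c_l\text{ are linearly independent over }\mathbb R,\\ \Theta(\sqrt\varepsilon),&\text{otherwise.}\end{cases}
$$

*At a generic aligned pair, the first case occurs if and only if $\mathcal G$ is a union of two forests.*

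Both theorems are proved in Appendix F. The square-root rate describes the worst solution of the relaxation. It is not a limitation of the data, since spectral methods attain a linear rate for observable systems [9].

**Remark 2.** Networks whose lines share one admittance angle are not generic, but they also have a combinatorial criterion. For them, a dependence among the $\mathbf c_l$ amounts to a nonzero real skew-symmetric matrix that is supported on the lines and annihilates $\mathrm{Re}\,\mathbf v$ and $\mathrm{Im}\,\mathbf v$. For generic $\mathbf v$, this is dependence in the algebraic matroid of skew-symmetric matrices of rank at most two. By [14, Thm. 4.2], an edge set is independent in that matroid exactly when it has an acyclic orientation with no alternating closed trail.

## VI. CONCLUSIONS

Under a half-plane condition, reciprocity makes the SOCP relaxation exact on meshed networks from nodal measurements alone. For generic networks, pairs of forests govern both the admissible meter placements and the order of the error.

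The placement criterion is local. It does not cover non-generic admittances, such as exactly lossless ones, and its necessity part concerns objectives whose coefficients are held fixed as the admittances vary. Whether retuning the objective to each admittance vector admits further placements remains open.

## APPENDIX

### A. Proofs of Lemma 1 and Theorem 1

We have $S_k(\mathbf X)=\sum_t\bar Y_{kt}v_k\bar v_tW_{kt}$. Subtracting $W_{kk}S_k(\mathbf v\mathbf v^*)$ cancels the term $t=k$ and leaves $\sum_{t\sim k}\bar y_{kt}v_k\bar v_t(W_{kk}-W_{kt})$. Multiplication by $\bar v_k/v_k$ gives the first identity in (2). In the sum over $k$, both ends of a line carry the same coefficient $a_l$, and $W_{st}+W_{ts}=2\,\mathrm{Re}\,W_{st}$. This gives the second identity.

Under the cone constraint, the $2\times2$ block of $\mathbf W$ is the Gram matrix of two vectors $\mathbf g_s,\mathbf g_t$. Then $D_l=\|\mathbf g_s-\mathbf g_t\|^2$, and the remaining inequalities follow from Cauchy–Schwarz. This proves Lemma 1.

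Now let $\mathbf X$ be feasible in Theorem 1. At each bus, $S_k(\mathbf X)=S_k(\mathbf v\mathbf v^*)$, and either this number is zero or $W_{kk}=1$. Hence every $\Delta_k$ vanishes, and $\sum_l\mathrm{Re}(\beta a_l)D_l=0$. It follows that $D_l=0$, so $W_{ss}=W_{st}=W_{tt}$ on every line. Since $\mathcal G$ is connected and some $W_{kk}$ equals one, all these entries equal one. ∎

### B. Line Coordinates and Proofs of Corollaries 1 and 2

When all magnitudes are measured, $W_{kk}=1$. Write $W_{st}=1-r_l+\mathrm j\tau_l$ for $l=(s,t)$. Then $D_l=2r_l$, and the cone constraint is

$$
r_l^2+\tau_l^2\le2r_l.\tag{4}
$$

Thus $r_l\ge0$, and $r_l=0$ implies $X_{st}=v_s\bar v_t$. The two complex flows deviate from their true values by

$$
\bar y_lv_s\bar v_t(r_l-\mathrm j\tau_l)\quad\text{and}\quad\bar y_l\bar v_sv_t(r_l+\mathrm j\tau_l).\tag{5}
$$

For $u\in\mathcal U$, let $\tau_u:=u(\mathbf X)-u(\mathbf v\mathbf v^*)$. With $d_l:=2\bar M_{0;st}v_s\bar v_t$, the objective gap $f(\mathbf X)-f(\mathbf v\mathbf v^*)$ equals

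$$
\varphi(\mathbf r,\boldsymbol\tau):=-\sum_l(r_l\,\mathrm{Re}\,d_l+\tau_l\,\mathrm{Im}\,d_l)+\sum_u\alpha_u\tau_u.\tag{6}
$$

In Corollary 1, identity (2) shows that the objective gap is $2\sum_l\mathrm{Re}(\beta a_l)r_l$. It is nonnegative and vanishes only if $\mathbf r=\mathbf 0$.

In Corollary 2, put $h_l:=\bar y_lv_s\bar v_t$. By (5), the flow meter imposes $r_l\,\mathrm{Re}\,h_l+\tau_l\,\mathrm{Im}\,h_l=0$. The contribution of $l\in\mathcal L'$ to (6) is therefore

$$
-\frac{\mathrm{Im}(h_l\bar d_l)}{\mathrm{Im}\,h_l}\,r_l=-2|v_sv_t|^2\,\frac{\mathrm{Im}(\bar y_lM_{0;st})}{\mathrm{Im}\,h_l}\,r_l,
$$

which is a positive multiple of $r_l$. So $\mathbf v\mathbf v^*$ is optimal, and every optimal solution is exact on $\mathcal L'$. Summing the first identity of (2) over a certified component gives $\sum a_lD_l=0$ over its lines. Alignment makes these lines exact as well. ∎

### C. Generic Pairs

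For a virtual edge $u$ at bus $k$, set $a_u:=-\mathrm j\bar v_k/v_k$ if $u=p_k$, and $a_u:=\bar v_k/v_k$ if $u=q_k$. Orient it from $k$ to $0$. By (2), the injection constraints and the definitions of the $\tau_u$ are together equivalent to the *balance equations*

$$
\Big[\sum_{l=(s,t)\in\mathcal L}a_lr_l(\mathbf 1_s+\mathbf 1_t)-\mathrm j\sum_{e=(s,t)\in\mathcal L\cup\mathcal U}\tau_ea_e(\mathbf 1_s-\mathbf 1_t)\Big]_k=0,\qquad k\in\mathcal N.\tag{7}
$$

Consider the multigraphs obtained from $\mathcal G$ by adding the virtual edges and identifying some set of buses, possibly empty, with the ground. In such a multigraph, put $\mathbf c_e:=a_e(\mathbf 1_s-\mathbf 1_t)$ for an edge with ends $s,t$. A *stress* is a real vector $\boldsymbol\tau$ with $\sum_e\tau_e\mathbf c_e=\mathbf 0$.

A pair $(\mathbf v,\mathbf y)$ is *generic* if the following hold.

- **G1)** In each of these multigraphs, the vectors $\mathbf c_e$ of any union of two forests are linearly independent over $\mathbb R$.
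- **G2)** No two of the numbers $a_e$ are real multiples of each other.
- **G3)** None of the numbers $\bar y_lv_s\bar v_t$ and $\bar y_l\bar v_sv_t$ is real or purely imaginary.

These conditions require finitely many real-analytic functions on the connected set $(\mathbb C\setminus\{0\})^{N+L}$ to be nonzero. It therefore suffices to see that each single requirement can be met. This is clear for G2 and G3.

For G1, make $a_e$ real on the first forest and purely imaginary on the second, as in [11]. To do so, first choose the bus angles to suit the virtual edges. This is possible because two virtual edges at one bus lie in different forests and have perpendicular coefficients. Then choose $\mathbf y$ to suit the lines.

**Lemma 2.** *At a generic pair, the following hold in each of these multigraphs and in their subgraphs.*

- *(a) The minimal linearly dependent edge sets are exactly the circuits. Each circuit supports a stress that is nonzero on all its edges.*
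- *(b) The vectors $\mathbf c_e$ of a cluster $K$ span, over $\mathbb R$, all complex vectors supported on $V(K)$ with zero sum.*
- *(c) The vectors of the edges outside all clusters are linearly independent modulo the span of the cluster edges.*
- *(d) If a circuit other than a loop contains the ground, it has at least three edges at the ground, and deleting the ground leaves it connected.*

*Proof.* The vectors of an edge set $C$ lie in the space of zero-sum vectors on $V(C)$, whose real dimension is $2|V(C)|-2$. So circuits are dependent. Sets containing no circuit are independent by G1 and [12]. This proves (a), and it also shows that a circuit spans that whole space. Zero-sum spaces on overlapping vertex sets add up to the zero-sum space on their union, which proves (b). Any edge in the support of a stress lies in a minimal dependent set, which proves (c).

For (d), let the circuit $C$ have $n$ vertices other than the ground, so that $|C|\ge2n+1$. By minimality, at most $2n-2$ of its edges avoid the ground. Hence at least three meet it. Suppose that deleting the ground leaves several components, of sizes $n_i$. Each of them spans at most $2n_i$ edges together with the ground, again by minimality. Then $|C|\le2n$, a contradiction. ∎

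At a generic pair, the numbers $a_l$ of a misaligned cluster generate $\mathbb C$ as a convex cone. Otherwise they would lie in a closed half-plane. By G2, at most one would lie on its boundary, and a small rotation would show them to be aligned. Both alignment and generating $\mathbb C$ are open conditions, so $\mathcal G^\circ$ is constant near a generic pair.

### D. Proof of Theorem 2

Let $K_0$ be the cluster of $\mathcal G^\circ$ containing the ground. If there is none, let $K_0$ be empty and put $V(K_0)=\{0\}$. Let $K_1,\dots,K_m$ be the other clusters, and let $\mathcal E$ be the set of edges of $\mathcal G^\circ$ in no cluster.

***Sufficiency.*** Each $K_i$ with $i\ge1$ lies in a cluster from S1 that was not identified with the ground. It is therefore aligned, with some number $\beta_i$.

Let $\Xi$ be the real vector space of complex functions $\xi$ on the vertices of $\mathcal G^\circ$ that vanish on $V(K_0)$ and are constant on each $V(K_i)$. Buses identified with the ground receive the value zero. Let $\xi^0\in\Xi$ equal $\beta_i$ on $V(K_i)$ and zero elsewhere.

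We claim that the linear map

$$
T:\Xi\to\mathbb R^{\mathcal E},\qquad (T\xi)_e=\mathrm{Im}\big(a_e(\xi_s-\xi_t)\big)
$$

is onto. Suppose that $\boldsymbol\tau\in\mathbb R^{\mathcal E}$ is orthogonal to its range, and let $\mathbf x=\sum_e\tau_e\mathbf c_e$. Then $\mathrm{Im}\sum_k\xi_kx_k=0$ for all $\xi\in\Xi$. Hence $\mathbf x$ vanishes outside the sets $V(K_0),\dots,V(K_m)$ and sums to zero on each $V(K_i)$ with $i\ge1$. Its total sum is zero, so it also sums to zero on $V(K_0)$. Lemma 2(b) and (c) give $\boldsymbol\tau=\mathbf 0$, proving the claim.

Multiply (7) by $\xi_k$, sum over $k$, and add the real part to (6). For every feasible point and every $\xi\in\Xi$, this gives

$$
\varphi=\sum_lA_lr_l+\sum_{e\in\mathcal L\cup\mathcal U}B_e\tau_e,
$$

where, for a line $l=(s,t)$ and a virtual edge $u$ at bus $k$,

$$
A_l=\mathrm{Re}\big(a_l(\xi_s+\xi_t)-d_l\big),\qquad
B_l=\mathrm{Im}\big(a_l(\xi_s-\xi_t)-d_l\big),\qquad
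B_u=\mathrm{Im}(a_u\xi_k)+\alpha_u.
$$

Set $M_{0;st}=0$ and $\alpha_u=0$ on all cluster edges. Choose the other coefficients so that, at $(\mathbf v^0,\mathbf y^0)$ and $\xi^0$, we have $B_e=0$ on $\mathcal E\cup\mathcal L'$ and $A_l=1$ on the lines of this set. This is possible because $d_l$ can be any complex number.

For $(\mathbf v,\mathbf y)$ near $(\mathbf v^0,\mathbf y^0)$, the map $T$ remains onto. We can therefore choose $\xi\in\Xi$ near $\xi^0$ with $B_e=0$ on $\mathcal E$. The terms of $\varphi$ are then as follows.

- On cluster edges, $B_e=0$.
- On lost lines, $A_l=0$.
- On the lines of $K_1,\dots,K_m$ and of $\mathcal E$, $A_l>0$ by continuity.
- On $l\in\mathcal L'$, (5) and G3 show that a flow meter imposes $\tau_l=\kappa_lr_l$, with $\kappa_l$ continuous in $(\mathbf v,\mathbf y)$. The resulting coefficient $A_l+\kappa_lB_l$ of $r_l$ is close to one.

Thus $\varphi$ is a combination, with positive coefficients, of the $r_l$ on the lines that are not lost. By (4), $\mathbf v\mathbf v^*$ is optimal, and every optimal solution is exact on these lines. They form a connected spanning subgraph by hypothesis.

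***Necessity.*** Suppose that a fixed objective recovers $\mathbf v$ throughout a neighborhood of $(\mathbf v^0,\mathbf y^0)$. Shrink it so that all its pairs are generic and give the same $\mathcal G^\circ$.

Call $(\mathbf r,\boldsymbol\tau)$ *admissible* if it solves (7), vanishes on $\mathcal L'$, and has either $r_l>0$ or $r_l=\tau_l=0$ on every line. By (4), its small positive multiples are feasible. Hence $\varphi\ge0$ on admissible vectors. We will construct an admissible vector with $\varphi=0$ and with $r_l>0$ on every lost line.

*Step 1: $\mathbf M_0$ vanishes on the lines of misaligned clusters.* Let $K$ be such a cluster. Its numbers $a_l$ generate $\mathbb C$ as a cone, so $2\sum_{l\in K}a_lr_l$ can be given any complex value with all $r_l>0$. Together with Lemma 2(b), this yields the following property.

> (P) Every complex vector supported on $V(K)$ equals the bracket in (7) for some $(\mathbf r,\boldsymbol\tau)$ supported on $K$, with $r_l>0$ throughout $K$.

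Applying (P) to the zero vector gives an admissible vector. It remains admissible after adding any real multiple of the stress $\boldsymbol\tau'$ of a circuit $C\subseteq K$. Since $\varphi\ge0$ for every such multiple,

$$
\sum_{l\in C}\tau'_l\,\mathrm{Im}\,d_l=0.
$$

Now multiply one admittance $y_l$, with $l\in C$, by a real number near one. This divides $\tau'_l$ by that number, and changes neither the other entries of the stress nor any $d_l$. Since $\tau'_l\neq0$, we get $\mathrm{Im}\,d_l=0$. This holds for an open set of states, so $M_{0;st}=0$.

*Step 2: $\mathbf M_0$ vanishes on all lost lines.* Let $\mathcal B$ be the set of lines of the misaligned clusters. They are loops of $K_0$. Put $K'=K_0\setminus\mathcal B$.

Set $r_l=1$ on the lines of $K'$. By Lemma 2(b), some $\boldsymbol\tau$ supported on $K'$ solves (7) at all buses not identified with the ground. By (P), this vector can be completed on $\mathcal B$ to an admissible vector. By Step 1, the completion does not affect $\varphi$. The resulting vector has $r_l>0$ on every lost line.

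Before completing, we may add any real multiple of a stress $\boldsymbol\tau'$ of $\mathcal G^\circ$ supported on a circuit $C\subseteq K'$. Therefore

$$
-\sum_{l\in C\cap\mathcal L}\tau'_l\,\mathrm{Im}\,d_l+\sum_{u\in C\cap\mathcal U}\alpha_u\tau'_u=0.\tag{8}
$$

Every edge of $K'$ lies in such a circuit. The scaling argument of Step 1 gives $M_{0;st}=0$ on all lines of $K'$.

*Step 3: $\alpha_u=0$ on the virtual edges of $K_0$.* Let $C\subseteq K'$ be a circuit containing a virtual edge, and let $\boldsymbol\tau'$ be its nowhere-zero stress. If $C$ is a loop, the claim follows from (8).

Otherwise, take real numbers $\delta_u$ for $u\in C\cap\mathcal U$. If no line of $C$ meets the ground, require in addition that $\sum_u\delta_ua_u=0$. By Lemma 2(d), the lines of $C$ connect all its vertices, except for the ground in the case just mentioned. Hence there are complex numbers $J_l$ with

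$$
\sum_{l=(s,t)\in C\cap\mathcal L}J_l(\mathbf 1_s-\mathbf 1_t)+\sum_{u\in C\cap\mathcal U}\delta_u\mathbf c_u=\mathbf 0.
$$

For small $\epsilon\ne0$, change the admittances so that $a_l$ becomes $a_l+\epsilon J_l/\tau'_l$. At the new pair, $C$ has a stress equal to $\tau'_l$ on its lines and to $\tau'_u+\epsilon\delta_u$ on its virtual edges. Comparing (8) at the two pairs gives $\sum_u\alpha_u\delta_u=0$.

If a line of $C$ meets the ground, the $\delta_u$ are arbitrary, and the claim follows.

If not, then for each state near $\mathbf v^0$ there is a complex number $\gamma$ with $\alpha_u=\mathrm{Re}(\gamma a_u)$ for all $u\in C\cap\mathcal U$. By Lemma 2(d), $C$ has at least three virtual edges, and each bus carries at most two. Choose three of them, $u_1,u_2,u_3$, so that the bus of $u_3$ carries neither $u_1$ nor $u_2$. By G2, the equations for $u_1$ and $u_2$ determine $\gamma$. Rotating the voltage at the bus of $u_3$ thus leaves $\gamma$ and $\alpha_{u_3}$ unchanged while it rotates $a_{u_3}$. This forces $\gamma=0$, and the claim follows.

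*Step 4: conclusion.* The objective now has no terms on $K_0$. Hence $\varphi=0$ on the admissible vector constructed in Step 2. A small multiple of that vector is an optimal solution that differs from $\mathbf v\mathbf v^*$ on every lost line. The connected spanning subgraph in Definition 1 must therefore avoid all lost lines. ∎

### E. Proof of Corollary 3

*Part 1.* The two virtual edges at a bus $k$ not identified with the ground span all complex multiples of $\mathbf 1_k-\mathbf 1_0$. So every unmetered line is a loop at the ground, or forms a circuit with virtual edges. All such lines are lost.

For the other two parts, observe that a cluster avoiding the ground is met by at most two virtual edges. Indeed, by Lemma 2(b), three such edges would be dependent modulo its span. One of them would then lie in a circuit and join the cluster to the ground.

*Part 2.* If $\mathcal L$ is not aligned, all lines are lost. If it is aligned and $|\mathcal U|\ge3$, all lines are lost by the observation. If it is aligned and $|\mathcal U|\le2$, no circuit meets the ground by Lemma 2(d), so no line is lost.

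*Part 3.* Suppose that $\mathcal G$ has at most one cycle. Any $n$ buses then span at most $n$ lines and carry $n$ virtual edges. There is no circuit, and no line is lost.

Conversely, suppose that the placement is SOCP-observable. A cluster avoiding the ground would have at least three buses, so the observation excludes it. Let $n$ be the number of buses outside $V(K_0)$. Lemma 2(b) and (c) give $|\mathcal E|\le2n$. Since $\mathcal E$ contains $n$ virtual edges, at most $n$ lines are not lost. Connectivity requires $n\ge N-1$. A lost line has two buses in $V(K_0)$, so there is none. Thus $L\le N$. ∎

### F. Proofs of Theorems 3 and 4

Let $\mathbf X$ solve (3). Since $\mathbf v\mathbf v^*$ is feasible, optimality and the triangle inequality give

$$
f_{\rm WLAV}\big(\mathcal A(\mathbf X)-\mathcal A(\mathbf v\mathbf v^*)\big)\le2f_{\rm WLAV}(\boldsymbol\eta).\tag{9}
$$

Write $\delta p_k,\delta q_k$ for the injection errors. Then

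$$
|\Delta_k|\le|\delta p_k|+|\delta q_k|+\frac{|S_k(\mathbf v\mathbf v^*)|}{|v_k|^2}\,\big|X_{kk}-|v_k|^2\big|.
$$

By (2) and (9), $\sum_lw_lD_l\le\sum_k|\Delta_k|\le2\Gamma f_{\rm WLAV}(\boldsymbol\eta)$. The second inequality of Theorem 3 follows from Lemma 1.

For Theorem 4, let $f_{\rm WLAV}(\boldsymbol\eta)\le\varepsilon$. The preceding estimates show that $W_{kk}-1$, $\Delta_k$ and $D_l$ are all $O(\varepsilon)$. Lemma 1 then gives $E(\varepsilon)=O(\sqrt\varepsilon)$. Moreover,

$$
\mathrm{Re}\,W_{st}=\tfrac12(W_{ss}+W_{tt}-D_l)=1+O(\varepsilon).
$$

The first identity in (2) now yields

$$
\sum_{l=(s,t)}(\mathrm{Im}\,W_{st})\,\mathbf c_l=O(\varepsilon).
$$

If the $\mathbf c_l$ are independent, it follows that $E(\varepsilon)=O(\varepsilon)$.

For the lower bounds, note that any $\mathbf X$ satisfying the cone constraints solves (3) when $\mathbf z=\mathcal A(\mathbf X)$. Taking $\mathbf X=(1+h)\mathbf v\mathbf v^*$ with $h>0$ proportional to $\varepsilon$ gives $E(\varepsilon)=\Omega(\varepsilon)$.

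If there is a nonzero stress $\boldsymbol\tau$ on the lines, take $W_{kk}=1$ and $W_{st}=e^{\mathrm jh\tau_l}$ for $l=(s,t)$. The cone constraints hold. By (2), the first-order change in the injections vanishes, so the corresponding noise is $O(h^2)$. The error on a line with $\tau_l\neq0$ is of order $h$. Choosing $h$ proportional to $\sqrt\varepsilon$ gives $E(\varepsilon)=\Omega(\sqrt\varepsilon)$.

The last assertion of Theorem 4 follows from Lemma 2(a) and [12]. ∎
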